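# Isotonic smoothing splines of every order in nearly linear time

Claude

*Autonomous unpublished manuscript*

**Abstract**

An algorithm is given for isotonic smoothing splines with a roughness penalty of arbitrary order, and for their convex analogues. It returns an exactly monotone (or convex) piecewise polynomial whose criterion value is within $\varepsilon$ of the minimum over the whole Sobolev cone. For $n$ observations, the expected number of arithmetic operations is $n$ times a power of $\log(n/\varepsilon)$. The smoothing parameter and the spacing of the design enter only through their logarithms, and no nondegeneracy is assumed. An example shows that the number of pieces returned cannot in general be reduced by more than a constant factor. The convergence theorem holds for any convex loss.

*Key words and phrases:* Isotonic regression; smoothing splines; shape restrictions; adaptive refinement; computational complexity.

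## 1. Introduction

An ordinary smoothing spline has its knots at the observation points and is determined by one banded linear system. Both conveniences are lost when the fit is required to be monotone, because new knots appear at unknown places. The restricted estimators were studied by Wright and Wegman (1980), Utreras (1985), and Mammen and Thomas-Agnan (1999). Tantiyaswasdikul and Woodroofe (1994) drew attention to the lack of a satisfactory algorithm for them, and supplied one for a penalty on the first derivative.

Finite-dimensional reductions are available when the restricted derivative is also the penalized one (Elfving and Andersson, 1988; Shen and Lebair, 2015), and for monotone cubic splines (see Egerstedt and Martin, 2010). For higher orders the problem has been discretized, in several ways:

- imposing the restriction on a grid (Villalobos and Wahba, 1987; Nagahara and Martin, 2013);
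- prescribing the knots (Meyer, 2008; Papp and Alizadeh, 2014);
- tightening the restriction on the sets of a covering (Aubin-Frankowski and Szabó, 2022).

Where error bounds are available for these methods, they decrease as a power of the mesh, so that the guaranteed cost is exponential in the number of correct digits. Exchange methods converge geometrically if the restriction is active at finitely many nondegenerate points (Flinth et al., 2021), but this excludes any fit with a flat piece. We know of no method for general order whose cost is polynomial in the number of digits.

Here it is shown that, for every $m\ge2$, the minimizer of

$$\sum_{i=1}^n[h(x_i)-y_i]^2+\alpha\int_0^1[h^{(m)}]^2dx$$

over nondecreasing $h$ can be computed to relative accuracy $\varepsilon$ in an expected number $n(\log\kappa)^C$ of arithmetic operations. The constant $C$ depends only on $m$, and

$$\kappa=\frac{n(\alpha+\alpha^{-1})}{\Delta\varepsilon},\tag{1}$$

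where $\Delta$ is the smallest spacing among $0,x_1,\dots,x_n,1$. The same is true for convex $h$ and $m\ge3$. The bound holds for all data, whether or not they were gathered sequentially. Operations are counted on real numbers, and the constants have not been optimized.

The knots are studied in Section 2. There may be infinitely many, as follows from an example of Robbins (1980) in optimal control, but they are always sparse in a quantitative sense. The proof uses an energy argument of the kind used by Bernis (1984) for compact support. The algorithm and the main results, Theorems 3 and 4, are in Section 3. The algorithm alternates between solving and remeshing, as do those of Cohen et al. (2001) and Canuto et al. (2017) for linear equations, and its subproblems are of the type considered by Papp and Alizadeh (2014). The new point is that an approximate solution always reveals a small mesh on which the error can be halved without violating the restriction.

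## 2. Derivation

**The problem.** Fix $r\in\{1,2\}$ and an integer $m>r$, and let $k=m-r$. Let $H=H^m[0,1]$ be the Sobolev space of order $m$, and let $H_+=\{h\in H:h^{(r)}\ge0\}$. Thus $r=1$ gives nondecreasing functions and $r=2$ gives convex ones.

Let $0=x_0<x_1<\dots<x_n<x_{n+1}=1$, and call the intervals $[x_i,x_{i+1}]$ *cells*. Write $\mathbf h=(h(x_1),\dots,h(x_n))$. For $\alpha>0$ and a convex function $\Lambda:\mathbb R^n\to\mathbb R$, let

$$\psi(h)=\Lambda(\mathbf h)+\alpha\|h^{(m)}\|_2^2 .$$

Suppose that $\psi$ attains its minimum on $H_+$ at $f$, and let $g=f^{(r)}$. Let $\Gamma\ge1$ be such that

$$|\Lambda(u)-\Lambda(\mathbf f)|\le\Gamma\|u-\mathbf f\|_\infty\qquad\text{whenever }\|u-\mathbf f\|_\infty\le1 .$$

The *least squares case* is that in which $\Lambda(u)=\sum(u_i-y_i)^2$ and $n\ge m$. Then $f$ exists and is unique, being a projection onto a closed convex cone in an equivalent Hilbert norm. If also $\sum y_i^2\le1$, then $\psi(f)\le\psi(0)\le1$, and one may take $\Gamma=3n$.

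Below, $C$ and $\eta$ denote positive constants that depend only on $m$ and may change from line to line. Intervals are closed and nondegenerate unless otherwise stated. The length and interior of $J$ are $|J|$ and $J^\circ$, and $\lambda J$ is the concentric interval of length $\lambda|J|$.

**Characterization.** The first result is a standard multiplier rule (cf. Utreras, 1985). The use of an identity such as (3) to bound a discretization error goes back to Falk (1974).

**Theorem 1.** *A function $f\in H_+$ minimizes $\psi$ on $H_+$ if and only if there are a subgradient $\xi$ of $\Lambda$ at $\mathbf f$ and a finite measure $\nu\ge0$ on $[0,1]$ for which $\int f^{(r)}d\nu=0$ and*

$$\xi\cdot\mathbf h+2\alpha\int_0^1f^{(m)}h^{(m)}dx=2\alpha\int h^{(r)}d\nu\qquad\forall h\in H.\tag{2}$$

*In that case, for all $h\in H$,*

$$\psi(h)-\psi(f)=D(h)+\alpha\|h^{(m)}-f^{(m)}\|_2^2+2\alpha\int h^{(r)}d\nu,\tag{3}$$

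*where $D(h)=\Lambda(\mathbf h)-\Lambda(\mathbf f)-\xi\cdot(\mathbf h-\mathbf f)\ge0$.*

**Proof.** Let $f$ be a minimizer. Since $\psi$ is convex and continuous and $H_+$ is a convex cone, there is a subgradient $\xi$ for which the left side $T(h)$ of (2) is nonnegative on $H_+$ and vanishes at $f$. Then $T$ vanishes on polynomials of degree less than $r$, so it is a positive linear functional of $h^{(r)}$. Positivity gives $|T(h)|\le T(x^r/r!)\|h^{(r)}\|_\infty$, and the Riesz theorem provides $\nu$.

Conversely, (3) follows by applying (2) to $h-f$, and its right side is nonnegative on $H_+$. $\square$

By the choice of $\Gamma$, $\|\xi\|_1\le\Gamma$. Using this, and taking $h=x^r/r!$ in (2), one finds that

$$\nu[0,1]\le\Gamma/\alpha,\qquad D(h)\le2\Gamma\|\mathbf h-\mathbf f\|_\infty\quad\text{if }\|\mathbf h-\mathbf f\|_\infty\le1.\tag{4}$$

Taking $h$ with support inside a cell shows that, in the interior of the cell,

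$$(-1)^kg^{(2k)}=\nu-c\tag{5}$$

in the sense of distributions. Here $c$ is a polynomial of degree less than $r$ that depends on the cell. So $g,\dots,g^{(2k-2)}$ are Lipschitz on the cell, and $g^{(2k-1)}$ has bounded variation.

The measure $\nu$ is carried by the zeros of $g$. Hence, on an interval of the cell where $g>0$, $g$ is a polynomial of degree at most $2k+r-1$, and $f$ is one of degree at most $2m-1$. A *knot* is an interior point of a cell that has no neighborhood on which $f$ is a polynomial. Every knot is a zero of $g$.

**The knots.** On a given cell let

$$Q=\sum_{j=0}^{k-1}(-1)^jg^{(k+j)}g^{(k-1-j)} .$$

The derivative of this sum telescopes to $[g^{(k)}]^2-(-1)^kg\,g^{(2k)}$. Since $g\,d\nu=0$, it follows from (5) that $Q$ is absolutely continuous and

$$Q'=[g^{(k)}]^2+cg.\tag{6}$$

The next two lemmas show that $|Q|$ is large away from its own zeros, but small wherever the zeros of $g$ are crowded.

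**Lemma 1.** *Suppose that $c\ge c_0>0$ on a subinterval $[u,v]$ of the cell. If $Q(u)>0$, then $Q(v)\ge\eta c_0^2(v-u)^{2k+1}$. If $Q(v)<0$, then $-Q(u)\ge\eta c_0^2(v-u)^{2k+1}$.*

**Proof.** Reflection changes the sign of $Q$, so only the first assertion needs proof. Dividing $g$ by $c_0$, one may suppose that $c_0=1$. By (6), $Q$ is nondecreasing on $[u,v]$. We claim that

$$Q(t)=s^{2k+1}\ \text{ and }\ u\le t<t+s\le v\quad\Longrightarrow\quad Q(t+s)\ge(1+\eta)Q(t).\tag{7}$$

Replacing $g$ by $s^{-2k}g(t+s\,\cdot)$ reduces the claim to the case $t=0$, $s=1$. Then $Q\ge1$ on $[0,1]$, and

$$e:=Q(1)-Q(0)\ge\|g^{(k)}\|_2^2+\|g\|_1 .$$

Let $\chi$ be a fixed smooth probability density with support in $(0,1)$. Integration by parts gives

$$1\le\int Q\chi\,dx=\sum_{j=0}^{k-1}\int g^{(k)}\big[\chi g^{(k-1-j)}\big]^{(j)}dx\le C\big(\|g^{(k)}\|_2+\|g\|_1\big)^2\le C(e+e^2),$$

since $\|g^{(k)}\|_2+\|g\|_1$ is equivalent to the norm of $H^k[0,1]$. So $e\ge\eta$, which is (7).

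Now let $t_0=u$, $s_j=Q(t_j)^{1/(2k+1)}$ and $t_{j+1}=t_j+s_j$. Stop at the index $p$ for which $t_p\le v<t_{p+1}$. By (7), $s_0,\dots,s_p$ increase at least geometrically. Therefore

$$v-u\le s_0+\dots+s_p\le Cs_p\le CQ(v)^{1/(2k+1)}.\qquad\square$$

**Lemma 2.** *Let $B$ be a subinterval of the cell that contains $6k$ distinct zeros of $g$. Suppose that $c\le c_1$ on $B$, where $c_1\ge0$. Then $|Q|\le kc_1^2|B|^{2k+1}$ at some point of $B$. If $c_1=0$, then $g$ vanishes on a subinterval of $B$.*

**Proof.** Divide the zeros into three consecutive groups of $2k$, with convex hulls $B_1,B_2,B_3$. By Rolle's theorem, each of $g,\dots,g^{(2k-2)}$ has a zero in each $B_i$. Let $z_i\in B_i$ be zeros of $g^{(2k-2)}$. By (5), the function

$$W(t)=(-1)^kg^{(2k-2)}(t)+\tfrac12c_1(t-z_2)^2$$

is convex, and $W(z_i)=\frac12c_1(z_i-z_2)^2$. Comparing $W$ with its chords over $[z_1,z_2]$ and $[z_2,z_3]$, and with their extensions, gives $|W|\le\frac12c_1|B|^2$ on $[z_1,z_3]$. So $|g^{(2k-2)}|\le c_1|B|^2$ on $B_2$, and repeated integration yields

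$$|g^{(i)}|\le c_1|B|^{2k-i}\quad\text{on }B_2,\qquad 0\le i\le2k-2 .$$

This proves the second assertion. For the first, evaluate $Q$ at a zero of $g$ in $B_2$, where the term involving $g^{(2k-1)}$ vanishes. $\square$

**Theorem 2.** *Let $I$ be a cell.*

*(a) If $g$ vanishes on some subinterval of $I$, then one such subinterval, $I_0$, contains all the others. Otherwise let $I_0=\emptyset$.*

*(b) There is a set $A\subset I$ of at most five points, including the endpoints of $I$ and $I_0$, with the following property. Every interval $J\subset I$ with $\operatorname{dist}(J,A)\ge|J|$ either lies in $I_0$ or contains at most $C$ zeros of $g$.*

**Proof.** Let

$$I_+=\{t\in I:c(t)\ge0\},\qquad I_1=\{t\in I_+:Q(t)=0\}.$$

Since $c$ is affine and $Q$ is nondecreasing on $I_+$, each of these sets is an interval, a point, or empty.

If $g$ vanishes on an interval, then $Q=0$ there, and $c\ge0$ there by (5). So that interval lies in $I_1$. On the other hand, if $I_1$ is an interval, then $g^{(k)}=0$ and $cg=0$ on it, by (6). In particular, $g$ is a single polynomial on $I_1$. This proves (a), with $I_0=I_1$ whenever $I_0\neq\emptyset$. It also shows that $I_0=I_1$ whenever $I_1$ is an interval and $c\not\equiv0$.

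Let $A$ consist of the endpoints of $I$, $I_+$ and $I_1$. Let $J$ be as in (b), and suppose that it does not lie in $I_0$. Then $2J$ is disjoint from $I_0$. If $c\le0$ on $J$, then $J$ contains fewer than $6k$ zeros, by Lemma 2.

Otherwise $c\not\equiv0$ and $3J\subset I_+$. Since $c$ is affine, there is a $c_0>0$ for which $c_0\le c\le5c_0$ on $2J$. Moreover $2J$ misses $I_1$, because $I_1$ either equals $I_0$ or is contained in $A$. So $Q$ has a constant sign on $2J$, and Lemma 1 gives

$$|Q|\ge\eta c_0^2|J|^{2k+1}\quad\text{on }J .$$

By Lemma 2, any $6k$ zeros of $g$ in $J$ then span a length of at least $\eta|J|$. This proves (b). $\square$

**Corollary 1.** *Let $I$ be a cell.*

*(i) For $l\ge1$, at most $Cl$ knots in $I$ are at distance $2^{-l}|I|$ or more from $A$. If $I$ is divided into $2^l$ equal parts, then at most $Cl$ of the parts contain a knot.*

*(ii) Every interval $B\subset I$ has a subinterval of length $\eta|B|$ on which $g$ is either positive or identically zero. The first alternative holds if $B^\circ$ misses $I_0$.*

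**Proof.** The points at distance $2^{-l}|I|$ or more from $A$ can be covered by $Cl$ intervals of the kind considered in Theorem 2(b). The remaining points meet at most $C$ of the parts. This gives (i).

For (ii), choose a subinterval of $B$ of length $|B|/6$ whose interior misses $A$, and apply Theorem 2(b) to its middle third. $\square$

**Example.** Let $m=4$ and $r=1$. The following solution of (5) is, in substance, that of Robbins (1980). Define $\rho\in(0,1)$, $a$ and $b$ by

$$\rho+\rho^{-1}=1+\sqrt6,\qquad a=\frac3{2+5\rho^2+2\rho^4},\qquad b=a(1-\rho^4)-1,$$

so that $\rho\approx0.319$, $a\approx1.185$ and $b\approx0.173$. Let

$$P(t)=\frac{(1-\rho)^6}{720}\,s^2(1-s)^2(s^2+bs+a\rho^4),\qquad s=\frac{t-\rho}{1-\rho},$$

for $\rho\le t\le1$, and extend $P$ to $t>0$ by $P(\rho t)=\rho^6P(t)$. Then $P\ge0$, its zeros are the points $\rho^j$, and $P$, $P'$ and $P''$ are continuous. Continuity of the third and fourth derivatives amounts to

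$$b-2a\rho^4=\rho^3(2+b+2a),\qquad1-2b+a\rho^4=\rho^2(5+2b+a).$$

The second equation holds by the choice of $a$, and the first then follows from $1-2\rho-3\rho^2-2\rho^3+\rho^4=0$. Hence

$$P^{(6)}=1-w\sum_j\rho^j\delta_{\rho^j}$$

for some $w$, and $P,\dots,P^{(5)}$ tend to zero at the origin. Here $w>0$, since otherwise $P(1)\ge1/720$.

**Proposition 1.** *Consider the least squares case with $m=4$, $r=1$ and $\alpha=1$. For arbitrarily large $n$ there are data, with $\sum y_i^2=1$ and $\Delta\ge\eta/n$, for which $f$ has infinitely many knots and the following holds. If $h\in H_+$ is piecewise polynomial of degree at most $7$ and $\psi(h)-\psi(f)\le\varepsilon\le n^{-C}$, then $h$ has at least $\eta n\log(1/\varepsilon)$ pieces.*

**Proof.** Let $g_0$ equal $P(t)$ on $[0,0.4]$, $P(1-t)$ on $[0.6,1]$, and zero off $[0,1]$. Join the two parts by a positive spline of degree six with finitely many simple knots. To obtain one, join them by a smooth positive function and apply a local quasi-interpolant on a fine grid (de Boor and Fix, 1973). This reproduces polynomials locally and converges uniformly.

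For $q\ge3$ let

$$g(t)=\sum_{l=1}^qg_0\big((q+2)t-l\big),\qquad f(x)=\int_0^xg\,dt .$$

Then $-g^{(6)}=\nu-c$ on the line, where $\nu\ge0$ is a finite measure carried by the zeros of $g$, and $c$ is a step function with support in $(0,1)$. Take as design points the jumps of $c$ together with the points $l/(q+2)$, $1\le l\le q+1$, so that $q<n\le Cq$. Let

$$y_i=f(x_i)+c(x_i+)-c(x_i-).$$

Integration by parts gives (2), so $f$ is the minimizer. Finally, divide $y$ and $f$ by $(\sum y_i^2)^{1/2}$, which is at most $n^C$.

The open intervals $U_j=(\rho^{j+1/2},\rho^{j-1/2})$, $j\ge2$, are disjoint and lie in $(0,0.4)$. By self-similarity, the squared distance in $L_2(U_j)$ from $P'''$ to the cubic polynomials is $\eta\rho^{7j}$. Suppose that $h$ has $N$ pieces, and let $p=\lceil N/q\rceil$. Then $h$ is a polynomial on at least one of the $qp$ copies of $U_2,\dots,U_{p+1}$. By (3), $\varepsilon\ge n^{-C}\rho^{7p}$, and the assertion follows. $\square$

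## 3. Convergence under adaptive refinement

**The algorithm.** For $h\in H$ and an interval $J$, let

$$E(h,J)=\min_p\|h^{(m)}-p\|_{L_2(J)},$$

where $p$ ranges over polynomials of degree less than $m$. This quantity increases with $J$. Also, $E(f,J)=0$ if $J$ lies in a cell and $J^\circ$ contains no knot. For a partition $\Pi$ of $[0,1]$, let $S_+(\Pi)$ be the set of $h\in H_+$ that are polynomials of degree at most $2m-1$ on each interval of $\Pi$.

Suppose that $\psi$ has been scaled so that $\psi(h_0)-\psi(f)\le1$ for a known $h_0\in H_+$. In the least squares case with $\sum y_i^2\le1$, take $h_0=0$. Given $0<\varepsilon<1$, let $L$ be the least positive integer for which

$$2^{-L}\Gamma^2/\alpha\le\varepsilon.\tag{8}$$

Let $M$ be a positive integer, to be chosen in terms of $m$ alone. For $s=0,1,\dots$, as long as $\gamma=2^{-s}$ exceeds $\varepsilon$, carry out three steps.

1. Let $\tau^2=\gamma/(\alpha nL)$. Call an interval $J$ *settled* if $5J$ lies in a cell and $E(h_s,5J)\le\tau$. Starting from the cells, repeatedly bisect every interval that is not settled, stopping at depth $L$. Call the resulting intervals *leaves*.
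2. Divide each leaf into $M$ equal parts, and call the resulting partition $\Pi_s$.
3. Find $h_{s+1}\in S_+(\Pi_s)$ whose criterion value is within $\gamma/4$ of the infimum of $\psi$ on $S_+(\Pi_s)$.

The partition is rebuilt from the cells at every stage. Neither $\nu$ nor the sets $A$ need be known.

**Three local lemmas.** The first lemma removes the knots from an interval, at a price determined by $\nu$. For $J=[u,v]$, let $\beta_J(t)=(t-u)^k(v-t)^k$ on $J$, and let $\beta_J=0$ elsewhere.

**Lemma 3.** *Let $J$ lie in a cell. There is a nonnegative $\omega\in H^k[0,1]$, vanishing off $J^\circ$, for which $g+\omega$ is a polynomial of degree at most $2k+r-1$ on $J$ and*

$$|\omega^{(i)}|\le C\nu(J^\circ)|J|^{2k-1-i},\qquad0\le i\le k.$$

**Proof.** For $t\in J$ let

$$v_0(t)=\frac{(-1)^k}{(2k-1)!}\int_{J^\circ}(t-z)_+^{2k-1}\,\nu(dz).$$

Obtain $v_1$ from $v_0$ by subtracting the polynomial of degree at most $2k-1$ that matches its derivatives of order less than $k$ at both ends of $J$. Then $|v_1^{(i)}|\le C\nu(J^\circ)|J|^{2k-1-i}$ for $i\le k$. Taylor's formula at the nearer endpoint gives

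$$|v_1|\le C_1\nu(J^\circ)|J|^{-1}\beta_J,$$

where $C_1$ depends only on $m$. By (5), $g-v_1$ is a polynomial of degree at most $2k+r-1$ on $J$. So $\omega=C_1\nu(J^\circ)|J|^{-1}\beta_J-v_1$, extended by zero, has the required properties. $\square$

The next lemma is the key step. It shows that this price can be read from $f$ itself, and that $g$ is large enough nearby to absorb a compensating change.

**Lemma 4.** *Suppose that $3J$ lies in a cell and that $J^\circ$ contains a knot. Then*

$$\nu(J)^2|J|^{2k-1}\le CE(f,3J)^2,\tag{9}$$

*and there is an interval $B\subset3J$, with $|B|\ge\eta|J|$, on which*

$$g\ge\eta\,\nu(J)|J|^{2k-1}>0.\tag{10}$$

**Proof.** Since $J^\circ$ contains a knot, $\nu(J)>0$ and $J\not\subset I_0$. By Theorem 2(a), the interior of at least one outer third of $3J$ misses $I_0$. By Corollary 1(ii), the two outer thirds therefore contain intervals $B_1$ and $B_2$ of length $\eta|J|$ such that $g$ is a polynomial on each, and is positive on one of them, say $B_1$.

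Let $\chi_1\ge0$ be a smooth function that equals one between $B_1$ and $B_2$ and has its support in the interior of their convex hull. Let $\chi_2$ be a smooth function with support in $B_1^\circ$ that has the same moments of order less than $r$ as $\chi_1$. By scaling, these may be chosen so that $\chi=\chi_1-\chi_2$ satisfies $|\chi^{(i)}|\le C|J|^{-i}$ for $i\le2k$.

Now $\nu(B_1)=0$ and $\int c\chi\,dx=0$. So (5) gives

$$\nu(J)\le\int\chi\,d\nu=\int f^{(m)}\chi^{(k)}dx=(-1)^k\int g\chi^{(2k)}dx.\tag{11}$$

If $p$ has degree less than $m$, then $p^{(k)}$ has degree less than $r$, so that $\int p\chi^{(k)}dx=0$. Subtracting the best such $p$ from $f^{(m)}$ in (11) and applying Schwarz's inequality gives (9).

Next, $\chi^{(2k)}$ vanishes off $B_1\cup B_2$, so (11) also gives

$$\nu(J)\le C|J|^{1-2k}\max_{B_1\cup B_2}g .$$

By Markov's inequality for derivatives, a nonnegative polynomial of bounded degree on an interval is at least half its maximum on a subinterval of proportional length. This gives (10). $\square$

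**Lemma 5.** *If $J$ is a settled leaf, then every leaf that meets $3J$ has length at most $8|J|$. Almost every point lies in $3J$ for at most twelve settled leaves $J$.*

**Proof.** Let $J$ and $J'$ be settled leaves for which $3J$ meets $3J'$. They lie in the same cell. If $|J'|\ge16|J|$, then $J$ arose by bisecting an interval $J^*$ for which $5J^*\subset5J'$. But then $J^*$ was settled and would not have been bisected. So $|J'|\le8|J|$.

An unsettled leaf has the least possible length in its cell, so the first assertion follows. For the second, the settled leaves whose triples contain a given point have at most four different lengths. For almost every point, there are at most three of each length. $\square$

**Theorem 3.** *There is an $M$, depending only on $m$, such that for every convex loss, every design and every $\alpha>0$, the functions produced by the algorithm satisfy*

$$\psi(h_s)-\psi(f)\le2^{-s},$$

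*and every partition $\Pi_s$ has at most $CnL^2$ intervals. In particular, accuracy $\varepsilon$ is reached after $\lceil\log_2(1/\varepsilon)\rceil$ stages.*

**Proof.** Suppose inductively that $\psi(h_s)-\psi(f)\le\gamma=2^{-s}$, where $\gamma>\varepsilon$. By (3),

$$\|h_s^{(m)}-f^{(m)}\|_2^2\le\gamma/\alpha.\tag{12}$$

In this proof, constants do not depend on $M$.

*The size of the partition.* An interval $J$ that is bisected at a given depth is of one of three kinds.

- $5J$ does not lie in a cell. There are at most four of these in each cell.
- $5J$ lies in a cell and contains a knot. There are at most $CL$ of these in each cell, by Corollary 1(i).
- $E(f,5J)=0$ and $E(h_s,5J)>\tau$. Then $\|h_s^{(m)}-f^{(m)}\|_{L_2(5J)}>\tau$. By (12), there are at most $5\gamma/(\alpha\tau^2)=5nL$ of these altogether.

Summing over the depths shows that $\Pi_s$ has at most $CMnL^2$ intervals.

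It remains to find $\tilde f\in S_+(\Pi_s)$ for which $\psi(\tilde f)-\psi(f)\le\gamma/4$, since Step 3 then gives $\psi(h_{s+1})-\psi(f)\le\gamma/2$.

*Removing the knots.* Let $\mathcal S$ and $\mathcal U$ be the sets of settled and unsettled leaves whose interiors contain a knot. Each such leaf contains an interval of depth $L$ that contains a knot. So there are at most $CnL$ of them, by Corollary 1(i).

For $J\in\mathcal S\cup\mathcal U$, let $e_J=\nu(J^\circ)^2|J|^{2k-1}$. Apply Lemma 3 to each of the $M$ parts of $J$, and let $\omega_J\ge0$ be the sum of the resulting functions. Since $2k-1\ge1$,

$$\omega_J\le\frac CM\,\nu(J^\circ)|J|^{2k-1},\qquad\|\omega_J^{(k)}\|_2^2+\int\omega_J\,d\nu\le\frac CM\,e_J.\tag{13}$$

*Restoring the fitted values.* For $J\in\mathcal S$, let $B$ be as in Lemma 4. By Lemma 5, the mesh of $\Pi_s$ on $3J$ is at most $8|J|/M$. So, for large $M$, $B$ contains an interval $B'$ of length at least $|B|/2$ whose endpoints are partition points.

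Let $\phi_J=p\beta_{B'}$, where the polynomial $p$ has degree less than $r$ and is chosen so that $\phi_J$ and $\omega_J$ have the same moments of order less than $r$. When $J$ is rescaled to the unit interval, the Gram matrix of this linear system has a bounded inverse, because $B'\subset3J$ and $|B'|\ge\eta|J|$. So $|\phi_J^{(i)}|\le C|J|^{-i}\max\omega_J$ for $i\le k$. By (10) and (13),

$$|\phi_J|\le\frac CM\,g,\qquad\|\phi_J^{(k)}\|_2^2\le\frac CM\,e_J,\qquad\int\phi_J\,d\nu=0.\tag{14}$$

Let

$$w=\sum_{J\in\mathcal S}(\omega_J-\phi_J)+\sum_{J\in\mathcal U}\omega_J,\qquad\tilde f(x)=f(x)+\int_0^x(x-t)^{r-1}w(t)\,dt .$$

Then $\tilde f\in H$, and $\tilde f^{(r)}=g+w$ is a polynomial of degree at most $2k+r-1$ on each interval of $\Pi_s$. By (14) and Lemma 5, $g+w\ge(1-12C/M)g\ge0$ for large $M$. So $\tilde f\in S_+(\Pi_s)$.

*The error.* For $J\in\mathcal S$, the function $\omega_J-\phi_J$ is supported in one cell, and its moments of order less than $r$ vanish. It therefore has no effect on $\tilde f$ at the design points. For $J\in\mathcal U$, one has $|J|\le2^{-L}$. By (4), (8) and (13),

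$$\|\tilde{\mathbf f}-\mathbf f\|_\infty\le\sum_{J\in\mathcal U}\int\omega_J\,dx\le\frac CM\,2^{-L}\,\frac\Gamma\alpha\le\frac{C\varepsilon}{M\Gamma}.$$

So $D(\tilde f)\le C\varepsilon/M$ for large $M$. Similarly,

$$\sum_{J\in\mathcal U}e_J\le2^{-L}(\Gamma/\alpha)^2\le\varepsilon/\alpha .$$

For the settled leaves, (9), (12) and Lemma 5 give

$$\sum_{J\in\mathcal S}e_J\le C\sum_{J\in\mathcal S}\Big[\tau^2+\|h_s^{(m)}-f^{(m)}\|_{L_2(3J)}^2\Big]\le C\Big[nL\tau^2+\frac\gamma\alpha\Big]\le\frac{C\gamma}\alpha .$$

The terms of $w$ have bounded overlap, and $\int g\,d\nu=0$. So (3), (13) and (14) yield

$$\psi(\tilde f)-\psi(f)=D(\tilde f)+\alpha\|w^{(k)}\|_2^2+2\alpha\int w\,d\nu\le\frac CM\Big[\varepsilon+\alpha\sum_{J\in\mathcal S\cup\mathcal U}e_J\Big]\le\frac{C\gamma}M .$$

This is at most $\gamma/4$ if $M$ is large enough in terms of $m$. $\square$

**The number of operations.** Step 3 is a finite convex program. In the least squares case its variables are linked in a chain, and the following known result applies.

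**Proposition 2.** *Consider the minimization of a linear function of $z=(z_1,\dots,z_N)$, with coefficients bounded by one. The constraints are $z_j\in K_j$ and a set of linearly independent linear equations, each involving two consecutive blocks. Suppose that:*

- *the $K_j$ are closed convex sets of bounded dimension, contained in balls of radius $R\ge2$;*
- *each $K_j$ has a self-concordant barrier with bounded parameter, and both membership and the derivatives of the barrier can be evaluated at bounded cost;*
- *a feasible point is given whose blocks are centers of balls of radius $1/R$ contained in the $K_j$.*

*Then, for $0<\theta<1/2$, a feasible point within $\theta$ of the minimum can be found in $O[N^{3/2}\log(NR/\theta)]$ arithmetic operations. A randomized method finds one in an expected number $N[\log(NR/\theta)]^{O(1)}$ of operations.*

**Proof.** The first bound is that of the path-following method of Nesterov and Nemirovskii (1994), since each Newton system is banded. The second is the theorem of Dong, Lee and Ye (2021), in its form for convex programs with blocks of bounded dimension, applied with bounded treewidth. $\square$

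**Theorem 4.** *Consider the least squares case. Let $0<\varepsilon<1$, and define $\kappa$ by (1). One can compute a piecewise polynomial $\hat h\in H_+$, of degree at most $2m-1$ and with at most $Cn\log\kappa$ pieces, for which*

$$\sum_{i=1}^n[\hat h(x_i)-f(x_i)]^2+\alpha\|\hat h^{(m)}-f^{(m)}\|_2^2\le\psi(\hat h)-\psi(f)\le\varepsilon\sum_{i=1}^ny_i^2 .$$

*The expected number of arithmetic operations is at most $n(\log\kappa)^C$. Without randomization, $Cn^{3/2}(\log\kappa)^5$ operations suffice.*

**Proof.** The first inequality follows from (3). By scaling, one may suppose that $\sum y_i^2=1$. Run the algorithm with $\Gamma=3n$, and with $\varepsilon$ replaced by $\varepsilon_1=\kappa^{-C_2}$, where $C_2$ is a large constant. Then $L$ and the number of stages are at most $C\log\kappa$. Each partition has $N\le Cn(\log\kappa)^2$ intervals, all of length at least $\kappa^{-C}$.

*Steps 1 and 2.* The cost of computing $E(h_s,5J)$ is proportional to the number of pieces of $h_s$ that meet $5J$. The intervals $5J$ of a given depth have bounded overlap. So these steps cost at most $CnL^3$ operations in each stage.

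*Step 3.* Let $t\in[0,1]$ be the local coordinate on an interval of $\Pi_s$. By the Markov–Lukács theorem, the polynomial $h^{(r)}$ is nonnegative there if and only if

$$h^{(r)}=\sigma_0+t(1-t)\sigma_1\quad(r=1),\qquad h^{(r)}=t\sigma_0+(1-t)\sigma_1\quad(r=2),$$

where $\sigma_0$ and $\sigma_1$ are sums of squares and each summand has degree at most $2k+r-1$.

Let the $j$th block consist of the Gram matrices $U$ and $V$ of $\sigma_0$ and $\sigma_1$, the $r$ constants of integration, and a scalar $\zeta_j$. Write $\psi=\sum\psi_j$, where $\psi_j$ is the penalty on the $j$th interval, plus the squared residual at its right endpoint if that is a design point. Each $\psi_j$ is a convex quadratic function of the block, with coefficients bounded by $\kappa^C$. Let

$$K_j=\{z_j:U\succeq0,\ V\succeq0,\ \psi_j\le\zeta_j,\ |z_j|\le R\},$$

with the usual logarithmic barrier. Minimize $\sum\zeta_j$ subject to the continuity of $h,\dots,h^{(m-1)}$. These equations are independent, because a polynomial of degree $2m-1$ can take arbitrary Hermite data at two points.

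The minimizer on $S_+(\Pi_s)$ satisfies $\psi(h)\le1$, so that $|h(x_i)|\le2$ and $\|h^{(m)}\|_2^2\le1/\alpha$. Interpolation at $m$ design points bounds $h,\dots,h^{(m-1)}$ by $\kappa^C$. The traces of $U$ and $V$ are at most $C\|h^{(r)}\|_\infty$. So the bound $R=\kappa^C$ does not exclude the minimizer.

For a starting point take $h=x^r/r!$. Then $h^{(r)}=1$, which has a representation with fixed positive definite $U$ and $V$. Taking each $\zeta_j$ to be a large power of $\kappa$, and $R$ a larger one, provides the required balls. Proposition 2 now applies with $\theta=\gamma/4\ge\varepsilon_1/4$. Summing over the stages gives both operation counts.

*Compression.* Let $h$ be the final iterate, and let $\delta^2=\varepsilon_1/\alpha$, so that $\|h^{(m)}-f^{(m)}\|_2\le\delta$. Working from left to right, merge the pieces of $h$ into runs $J$, each as long as possible subject to $E(h,J)\le2\delta$. A single piece has $E=0$, so this is well defined. By updating moments, it takes $O(N)$ operations.

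To count the runs, cut each cell at the ends of the $\eta2^{-L}$-neighborhoods of the points of $A$, and at all knots outside these neighborhoods. By Corollary 1(i), the resulting partition $\Pi^*$ has at most $CnL$ intervals. Each interval $J$ of $\Pi^*$ either has no interior knot or has length at most $2\eta2^{-L}$. In the second case, Lemma 3, (4) and (8) give

$$E(f,J)^2\le C(\Gamma/\alpha)^2|J|\le\delta^2$$

for small $\eta$. So $E(h,J)\le2\delta$ for every $J\in\Pi^*$. The union of two consecutive runs has $E>2\delta$, and must therefore have a point of $\Pi^*$ in its interior. It follows that there are at most $CnL$ runs.

Define $\bar h\in H$ by giving it the same derivatives of order less than $m$ at $0$ as $h$, and letting $\bar h^{(m)}$ be the best approximation to $h^{(m)}$ of degree less than $m$ on each run. Then

$$\sigma:=\|\bar h^{(m)}-h^{(m)}\|_2\le C\delta\sqrt{nL},$$

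and the derivatives of $\bar h-h$ of order less than $m$ are bounded by $\sigma$. So $\hat h=\bar h+\sigma x^r/r!$ belongs to $H_+$. By the triangle inequality,

$$\sqrt{\psi(\hat h)}\le\sqrt{\psi(h)}+\sigma\sqrt{4n+\alpha}.$$

Since $\psi(h)\le\psi(f)+\varepsilon_1\le2$, it follows that $\psi(\hat h)-\psi(f)\le\varepsilon$ when $C_2$ is large enough. $\square$

By Proposition 1, the bound $Cn\log\kappa$ on the number of pieces is of the right order already for $m=4$. The operation count is optimal apart from logarithmic factors, since the data must be read.

Theorem 3 also covers logistic, Poisson and quantile losses, for example. Restrictions on derivatives of order $r\ge3$ are not covered, because the proof of Theorem 2(a) uses the fact that $c$ is affine.
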